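# A SHORT CONVERGENCE PROOF FOR LOCAL COEFFICIENT OPTIMIZATION IN FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The weights given to clients in federated learning can be learned by solving a bi-level problem. The paper *Local Coefficient Optimization in Federated Learning* does this with a double-loop primal-dual algorithm. Its main theorem is a stationarity rate of $O(1/\sqrt T+1/\sqrt K)$ for $T$ outer rounds of $K$ inner steps.

We give a shorter, self-contained proof. The outer loop needs only the *mean* of the dual error to be small, and this mean can be read off by adding up the primal updates. The dual function, on which the original inner-loop analysis rests, is never used. A short additional argument recovers the original mean-square guarantee for the inner loop.

## 1 INTRODUCTION

The clients of a federated system hold data of unequal quality, so a server with a validation set may wish to learn how much weight each client deserves. With client losses $f_1,\dots,f_N$ and validation loss $f_0$ on $\mathbb R^d$, the problem is

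$$\min_{x\in\mathcal X}F(x):=f_0(w^*(x)),\qquad w^*(x)=\arg\min_w h_x(w),\qquad h_x=\sum_{i=1}^N x^{(i)}f_i, \tag{1}$$

where $\mathcal X$ is the probability simplex.

The paper *Local Coefficient Optimization in Federated Learning*, cited below as LCO, attaches a multiplier $\lambda$ to the constraint $\nabla h_x(w)=0$. It estimates $\nabla F(x)$ by stochastic descent-ascent on an augmented Lagrangian $L_x(w,\lambda)$. Most of its analysis (Lemmas 4–11 there) goes into proving that $w$ and $\lambda$ converge in mean square. It shows that the dual function $d(\lambda)=\min_wL_x(w,\lambda)$ is smooth and strongly concave, bounds the length of a projected dual step from below, and derives a descent inequality for $L_x-2d$.

The main theorem needs less. The gradient estimate is linear in $\lambda$, so its bias is controlled by the primal error and the mean dual error. The primal error follows from the usual expansion of a squared distance. Up to that error, the primal gradient is a fixed invertible matrix applied to the dual error. Since the primal steps telescope, the mean dual error must be small.

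This note contributes the following.

- We prove the main theorem of LCO (Theorem 2) by this argument, with the same rate and the same threshold on the augmentation parameter. The proof allows any constant ratio between the two inner step sizes and accounts for the warm starts.
- We prove the inner-loop theorem of LCO (Theorem 1), again without the dual function. Theorem 2 does not depend on it.
- We make explicit that the server's aggregation must be unbiased. The proof in LCO assumes this, and we show that the main theorem is false without it.

## 2 RELATED WORK

### 2.1 Stochastic Bi-level Optimization

Huang et al. (2022) study essentially problem (1) with a variance-reduced method. The gradient formula and the smoothness of $F$ are standard (Ghadimi & Wang, 2018). Arbel & Mairal (2022) treat the bias and the variance of warm-started gradient estimates separately, as we do. Dagréou et al. (2022) and Chen et al. (2024) obtain better sample complexities than LCO with different algorithms. In those methods the auxiliary variable descends a strongly convex quadratic, whereas in LCO the dual direction does not involve $\lambda$ at all. The only earlier analysis we know of this algorithm is the one in LCO.

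Our outer-loop argument, like that of LCO, is the Moreau envelope argument of Davis & Drusvyatskiy (2018) with a bias term. Hong et al. (2023) also use this envelope for constrained bi-level problems.

### 2.2 Primal-Dual Methods and Averaging

Tracking the squared distance to a saddle point is classical (Arrow et al., 1958; Nemirovski et al., 2009). Summing a recursion and inverting its linear part is the device of Polyak & Juditsky (1992). Nedić & Ozdaglar (2009) sum dual updates to bound the infeasibility of an averaged primal point, and our Lemma 4 exchanges the two roles. Curtis et al. (2023) study averaged multipliers in stochastic sequential quadratic programming.

For bilinear coupling of full rank, Du & Hu (2019) and Qu & Li (2018) prove linear convergence with curvature in only one of the two variables. The cross term in our proof of Theorem 1 is of the kind used by Qu & Li. To handle the noisy projection, we evaluate it at a moving average of the multipliers. Moving averages of iterates appear in the algorithm of Zhang & Luo (2020), and Singh et al. (2026) use a feasible auxiliary sequence to treat boundary equilibria in projected stochastic approximation.

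## 3 ALGORITHM DESIGN

We recall the algorithm of LCO. Let $J(w)$ be the matrix with rows $\nabla f_1(w)^\top,\dots,\nabla f_N(w)^\top$, and put

$$H(x)=\nabla^2h_x(w^*(x)),\qquad \lambda^*(x)=-H(x)^{-1}\nabla f_0(w^*(x)).$$

**Proposition 1.** *Under (A1)–(A3) of Section 4,*

$$\nabla F(x)=J(w^*(x))\,\lambda^*(x), \tag{2}$$

*and $w^*$, $\lambda^*$ and $\nabla F$ are bounded and Lipschitz on $\mathcal X$.*

*Proof.* Since $\mu I\preceq\nabla^2f_i\preceq L_1I$ for $i\ge1$, the function $h_x$ is strongly convex for all $x$ in a neighborhood of $\mathcal X$. The implicit function theorem, applied to $J(w)^\top x=0$, shows that $w^*$ is $C^1$ there with Jacobian $-H^{-1}J(w^*)^\top$. The chain rule gives (2).

As $\mathcal X$ is compact and convex, $w^*$ is bounded and Lipschitz on it. Hence so are $\nabla f_i(w^*)$ and $H$. So is $H^{-1}$, because $H\succeq\mu I$ and $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. Products of bounded Lipschitz maps are bounded and Lipschitz. □

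Let $L_F$ be a Lipschitz constant of $\nabla F$. Let $\Lambda=\{\lambda:\|\lambda\|\le D_\lambda\}$, where $D_\lambda\ge\max_{x\in\mathcal X}\|\lambda^*(x)\|$. Equality, which is the choice in LCO, is allowed. The augmented Lagrangian is

$$L_x(w,\lambda)=f_0(w)+\lambda^\top\nabla h_x(w)+\Gamma h_x(w). \tag{3}$$

At each inner step a random set $A$ of clients responds, and client $i$ gets the aggregation weight $a_i=N\mathbf 1\{i\in A\}/|A|$. With tildes denoting local estimates, the server forms

$$\begin{aligned}
g_w&=\tilde\nabla f_0(w)+\sum_{i=1}^N a_ix^{(i)}\big(\tilde\nabla^2f_i(w)\lambda+\Gamma\tilde\nabla f_i(w)\big),\\
g_\lambda&=\sum_{i=1}^N a_ix^{(i)}\tilde\nabla f_i(w),\qquad g_x^{(i)}=a_i\lambda^\top\tilde\nabla f_i(w).
\end{aligned}\tag{4}$$

**Algorithm 1** (LCO). Start from $x_1\in\mathcal X$, $w_{1,1}\in\mathbb R^d$ and $\lambda_{1,1}\in\Lambda$. In round $t=1,\dots,T$:

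1. For $k=1,\dots,K$, evaluate (4) at $(x_t,w_{t,k},\lambda_{t,k})$ and set
$$w_{t,k+1}=w_{t,k}-\eta_wg_w,\qquad \lambda_{t,k+1}=\Pi_\Lambda(\lambda_{t,k}+\eta_\lambda g_\lambda).$$
2. Draw $\hat k$ uniformly and independently from $\{1,\dots,K\}$. Let $g_t$ be the vector $g_x$ of step $\hat k$, and set $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_xg_t)$.
3. Set $(w_{t+1,1},\lambda_{t+1,1})=(w_{t,K+1},\lambda_{t,K+1})$.

The random index $\hat k$ is the one prescribed in the theorems of LCO.

## 4 THEORETICAL ANALYSIS

We keep the numbering of the assumptions in LCO.

- **(A1)** The functions $f_0,\dots,f_N$ are bounded below, and their gradients are $L_1$-Lipschitz.
- **(A2)** Each client loss is $\mu$-strongly convex.
- **(A3)** Each client loss has an $L_2$-Lipschitz Hessian.
- **(A4)** The gradients $\nabla f_i(w^*(x))$ are bounded on $\mathcal X$.
- **(A5)** Given the past, the local estimates are unbiased and have variance at most $\sigma^2$.
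- **(A6)** The set $A$ is nonempty, is independent of the past and of the local estimates, and contains each client with probability $p$. The aggregation is unbiased: $\mathbb Ea_i=1$.

**Remark 1.** LCO imposes unbiased aggregation at the start of its Appendix A, rather than in (A6). Our Appendix C shows that it cannot be dropped. It is automatic if $|A|$ is constant or if the law of $A$ is permutation invariant. Our proofs apply to any bounded weights of mean one, so any law with inclusion probability $p$ is covered on taking $a_i=\mathbf 1\{i\in A\}/p$.

Throughout, $C$ denotes a constant that may change from line to line. It may depend on the problem data, on $\Gamma$, $D_\lambda$ and $\rho$, and on the constants in the step sizes. It never depends on $K,T,t,k,x$ or the starting point.

The weights, multipliers and client Hessians are bounded, and the gradients grow at most linearly. Thus, conditionally on the past,

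$$\begin{gathered}
\mathbb Eg_w=\nabla_wL_x(w,\lambda),\qquad \mathbb Eg_\lambda=\nabla h_x(w),\qquad \mathbb Eg_x=J(w)\lambda,\\
\mathbb E\big[\|g_w\|^2+\|g_\lambda\|^2+\|g_x\|^2\big]\le C(1+\|w\|^2).
\end{gathered}\tag{5}$$

We use nothing else about the noise.

**Theorem 1.** *Assume (A1)–(A6), $\Gamma>(D_\lambda L_2+L_1)/\mu$ and $\eta_w,\eta_\lambda=\Theta(1/\sqrt K)$. An inner loop run at $x\in\mathcal X$ from $(w_1,\lambda_1)\in\mathbb R^d\times\Lambda$ satisfies*

$$\mathbb E\|J(w_{\hat k})\lambda_{\hat k}-\nabla F(x)\|^2\le \frac{C(1+\|w_1\|^2)}{\sqrt K}.$$

**Theorem 2** (Main theorem). *Assume (A1)–(A6), $\Gamma>(D_\lambda L_2+L_1)/\mu$, $\eta_w,\eta_\lambda=\Theta(1/\sqrt K)$ and $\eta_x=\Theta(1/\sqrt T)$. Fix any $\rho>L_F$, and let*

$$\hat x=\arg\min_{y\in\mathcal X}\Big\{F(y)+\frac\rho2\|y-x\|^2\Big\},\qquad\bar\nabla_\rho F(x)=\rho(x-\hat x).$$

*Then, for all $T,K\ge1$,*

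$$\frac1T\sum_{t=1}^T\mathbb E\|\bar\nabla_\rho F(x_t)\|^2\le C(1+\|w_{1,1}\|^2)\Big(\frac1{\sqrt T}+\frac1{\sqrt K}\Big).$$

### 4.1 Proof Sketch of Theorem 1

Write $u=w-w^*(x)$ and $v=\lambda-\lambda^*(x)$. Expanding the squared distance to the saddle point gives $\mathbb E\|u_{\hat k}\|^2=O(1/\sqrt K)$. Since $\nabla_wL_x=Hv+O(\|u\|)$, pairing the primal update with a moving average of $H^{-1}v$ transfers this bound to $v$. The full proof closes Appendix A.

### 4.2 Proof Sketch of Theorem 2

Here no transfer is needed. Adding up the primal updates gives

$$H\,\mathbb Ev_{\hat k}=\frac{\mathbb E[w_1-w_{K+1}]}{K\eta_w}+O(\mathbb E\|u_{\hat k}\|).$$

Hence the squared bias of $g_t$ is $O(1/\sqrt K)$, which suffices for projected stochastic gradient descent. The complete proof consists of Proposition 1, Lemmas 1–4 and Appendix B.

## 5 CONCLUSION

The rate of LCO follows from a bound on the primal error and a telescoping sum. Mean-square convergence of the multiplier also holds, but the outer loop does not need it. We have not addressed the question, raised in LCO, of whether the term $1/\sqrt K$ can be removed.

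## REFERENCES

Anonymous. Local coefficient optimization in federated learning. Manuscript under double-blind review. Cited as LCO.

M. Arbel and J. Mairal. Amortized implicit differentiation for stochastic bilevel optimization. *ICLR*, 2022.

K. J. Arrow, L. Hurwicz, and H. Uzawa. *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

X. Chen, T. Xiao, and K. Balasubramanian. Optimal algorithms for stochastic bilevel optimization under relaxed smoothness conditions. *JMLR*, 25, 2024.

F. E. Curtis, X. Jiang, and Q. Wang. Almost-sure convergence of iterates and multipliers in stochastic sequential quadratic optimization. arXiv:2308.03687, 2023.

M. Dagréou, P. Ablin, S. Vaiter, and T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. *NeurIPS*, 2022.

D. Davis and D. Drusvyatskiy. Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions. arXiv:1802.02988, 2018.

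S. S. Du and W. Hu. Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity. *AISTATS*, 2019.

S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

M. Hong, H.-T. Wai, Z. Wang, and Z. Yang. A two-timescale stochastic algorithm framework for bilevel optimization: Complexity analysis and application to actor-critic. *SIAM J. Optim.*, 33(1), 2023.

Y. Huang, Q. Lin, N. Street, and S. Baek. Federated learning on adaptively weighted nodes by bilevel optimization. arXiv:2207.10751, 2022.

A. Nedić and A. Ozdaglar. Subgradient methods for saddle-point problems. *J. Optim. Theory Appl.*, 142, 2009.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 19(4), 2009.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30(4), 1992.

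G. Qu and N. Li. On the exponential stability of primal-dual gradient dynamics. arXiv:1803.01825, 2018.

R. Singh, V. S. Borkar, and E. Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791, 2026.

J. Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. *SIAM J. Optim.*, 30(3), 2020.

## A CONVERGENCE OF INNER LOOP

Fix a round, condition on everything before it, and drop the index $t$. Then $x,w_1,\lambda_1,w^*,\lambda^*$ and $H$ are deterministic. Put

$$u=w-w^*,\qquad v=\lambda-\lambda^*,\qquad R=1+\|w_1\|^2,\qquad m=\Gamma\mu-L_1-D_\lambda L_2>0.$$

**Lemma 1** (The Lagrangian). *For $\lambda\in\Lambda$, the function $L_x(\cdot,\lambda)$ is $m$-strongly convex, and*

$$\|\nabla_wL_x(w,\lambda)-Hv\|\le C\|u\|, \tag{6}$$

$$\langle\nabla_wL_x(w,\lambda),u\rangle-\langle\nabla h_x(w),v\rangle\ge m\|u\|^2. \tag{7}$$

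*Proof.* The gradient $\nabla_wL_x(\cdot,\lambda)$ is the sum of $\Gamma\nabla h_x$ and the $(L_1+D_\lambda L_2)$-Lipschitz map $\nabla f_0+\nabla^2h_x\,\lambda$. It is therefore $m$-strongly monotone and $C$-Lipschitz. Its value at $w^*$ is $\nabla f_0(w^*)+H\lambda=Hv$. This gives (6) and shows that $w^*$ minimizes $L_x(\cdot,\lambda^*)$. Using strong convexity twice, and $\nabla h_x(w^*)=0$ in between,

$$\begin{aligned}
\langle\nabla_wL_x(w,\lambda),u\rangle&\ge L_x(w,\lambda)-L_x(w^*,\lambda)+\tfrac m2\|u\|^2\\
&=\langle\nabla h_x(w),v\rangle+L_x(w,\lambda^*)-L_x(w^*,\lambda^*)+\tfrac m2\|u\|^2\\
&\ge\langle\nabla h_x(w),v\rangle+m\|u\|^2.\qquad\square
\end{aligned}$$

**Lemma 2** (Second moments). *There is a constant $K_0$ such that, for $K\ge K_0$, we have $\eta_w\le1$, and $w,u,g_w,g_\lambda,g_x$ have second moments at most $CR$ at every step of this round and of all later rounds.*

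*Proof.* The vector $\nabla_wL_x(0,\lambda)$ is bounded on $\mathcal X\times\Lambda$. By strong convexity,

$$2\langle\nabla_wL_x(w,\lambda),w\rangle\ge2m\|w\|^2-C\|w\|\ge m\|w\|^2-C.$$

So by (5), every step $w^+=w-\eta_wg_w$ of every round satisfies

$$\mathbb E\|w^+\|^2\le(1-m\eta_w+C\eta_w^2)\,\mathbb E\|w\|^2+C\eta_w.$$

For large $K$ we have $\eta_w\le1$, and the factor in parentheses lies in $[0,1-m\eta_w/2]$. Induction gives $\mathbb E\|w\|^2\le\max\{\|w_1\|^2,2C/m\}$. The other bounds follow from (5) and the boundedness of $w^*$. □

**Lemma 3** (Primal error). *For $K\ge K_0$, we have $\mathbb E\|u_{\hat k}\|^2\le CR/\sqrt K$.*

*Proof.* Let $V_k=\|u_k\|^2/\eta_w+\|v_k\|^2/\eta_\lambda$. We have $u_{k+1}=u_k-\eta_wg_w$, and $\|v_{k+1}\|\le\|v_k+\eta_\lambda g_\lambda\|$ because $\lambda^*\in\Lambda$. Expanding both squares and using (5), (7) and Lemma 2,

$$\mathbb EV_{k+1}\le\mathbb EV_k-2m\,\mathbb E\|u_k\|^2+CR(\eta_w+\eta_\lambda).$$

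Sum over $k\le K$, use $V_{K+1}\ge0$ and $V_1\le CR\sqrt K$, and divide by $2mK$. □

**Lemma 4** (Bias). *For $K\ge K_0$, we have $\|\mathbb E[J(w_{\hat k})\lambda_{\hat k}]-\nabla F(x)\|^2\le CR/\sqrt K$.*

*Proof.* Adding up the primal updates gives

$$\mathbb E\,\nabla_wL_x(w_{\hat k},\lambda_{\hat k})=\frac{\mathbb E[w_1-w_{K+1}]}{K\eta_w}.$$

By Lemma 2, the right side has norm at most $C\sqrt{R/K}$. Hence, by (6),

$$\mu\|\mathbb Ev_{\hat k}\|\le\|H\,\mathbb Ev_{\hat k}\|\le C\sqrt{R/K}+C\,\mathbb E\|u_{\hat k}\|.$$

By (2),

$$J(w)\lambda-\nabla F(x)=J(w^*)v+\big(J(w)-J(w^*)\big)\lambda, \tag{8}$$

where $\|J(w^*)\|\le C$ and the last term has norm at most $C\|u\|$. So the bias has norm at most $C\sqrt{R/K}+C\,\mathbb E\|u_{\hat k}\|$. Square this and apply Lemma 3. □

The rest of this appendix is not needed for Theorem 2.

**Proof of Theorem 1.** By (5), one step multiplies $1+\mathbb E\|w_k\|^2$ by at most a constant. This settles $K<K_0$, so let $K\ge K_0$. By (8) and Lemma 3, it suffices to show that $\mathbb E\|v_{\hat k}\|^2\le CR/\sqrt K$.

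Write $\eta=\eta_w\le1$, and note that $\eta_\lambda\le C\eta$. Define

$$s_1=v_1,\qquad s_{k+1}=(1-\eta)s_k+\eta v_k,\qquad e_k=v_k-s_k.$$

By convexity $\lambda^*+s_k\in\Lambda$, so $s_k$ and $e_k$ are bounded. Since $\Pi_\Lambda$ fixes $\lambda^*+s_{k+1}$, we have $\|e_{k+1}\|\le\|(1-\eta)e_k+\eta_\lambda g_\lambda\|$. With (5), Lemma 2 and $\|\nabla h_x(w_k)\|\le L_1\|u_k\|$, this gives

$$\tfrac12\mathbb E\|e_{k+1}\|^2\le\mathbb E\Big[\tfrac12\|e_k\|^2-\eta\|e_k\|^2+C\eta\|u_k\|\|e_k\|\Big]+CR\eta^2.$$

The vector $s_{k+1}=s_k+\eta e_k$ is known before the samples of step $k$ are drawn. So (5), (6) and Lemma 2 give

$$\begin{aligned}
\mathbb E\langle u_{k+1},H^{-1}s_{k+1}\rangle&=\mathbb E\big\langle u_k-\eta\nabla_wL_x(w_k,\lambda_k),\,H^{-1}(s_k+\eta e_k)\big\rangle\\
&\le\mathbb E\Big[\langle u_k,H^{-1}s_k\rangle-\eta\langle v_k,s_k\rangle+C\eta\|u_k\|(\|s_k\|+\|e_k\|)\Big]+CR\eta^2.
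\end{aligned}$$

Add the two inequalities and put $\Psi_k=\mathbb E\big[\tfrac12\|e_k\|^2+\langle u_k,H^{-1}s_k\rangle\big]$. Because $v_k=s_k+e_k$,

$$\|e_k\|^2+\langle v_k,s_k\rangle=\tfrac12\big(\|v_k\|^2+\|s_k\|^2+\|e_k\|^2\big).$$

By Young's inequality, the last two squares absorb the mixed terms, leaving

$$\Psi_{k+1}\le\Psi_k-\tfrac\eta2\mathbb E\|v_k\|^2+C\eta\,\mathbb E\|u_k\|^2+CR\eta^2.$$

Lemma 2 gives $|\Psi_k|\le CR$. Summing over $k\le K$ and using Lemma 3,

$$\mathbb E\|v_{\hat k}\|^2\le\frac{CR}{K\eta}+C\,\mathbb E\|u_{\hat k}\|^2+CR\eta\le\frac{CR}{\sqrt K}.\qquad\square$$

## B PROOF OF OUTER LOOP CONVERGENCE

**Proof of Theorem 2.** Write $G_t=\rho(x_t-\hat x_t)$ and $R_1=1+\|w_{1,1}\|^2$. The simplex has diameter at most $\sqrt2$, so $\|G_t\|^2\le2\rho^2$. This settles $K<K_0$.

Let $K\ge K_0$, let $\mathcal F_t$ be the history before round $t$, and put $b_t=\mathbb E[g_t\mid\mathcal F_t]-\nabla F(x_t)$. By (5) and Lemma 4, $\|b_t\|^2\le C(1+\|w_{t,1}\|^2)/\sqrt K$. Lemma 2, applied from the first round, then yields

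$$\mathbb E\|b_t\|^2\le CR_1/\sqrt K,\qquad\mathbb E\|g_t\|^2\le CR_1. \tag{9}$$

Let $\varphi(x)=\min_{y\in\mathcal X}\{F(y)+\frac\rho2\|y-x\|^2\}$. On $\mathcal X$ it lies between $\min_{\mathcal X}F$ and $\max_{\mathcal X}F$. Taking $y=\hat x_t$ and using that $\Pi_{\mathcal X}$ is nonexpansive,

$$\varphi(x_{t+1})\le F(\hat x_t)+\frac\rho2\|x_t-\eta_xg_t-\hat x_t\|^2=\varphi(x_t)-\eta_x\langle G_t,g_t\rangle+\frac{\rho\eta_x^2}2\|g_t\|^2. \tag{10}$$

The optimality condition for $\hat x_t$, tested at $x_t$, reads $\langle\nabla F(\hat x_t),G_t\rangle\ge\|G_t\|^2$. Hence $\langle\nabla F(x_t),G_t\rangle\ge c\|G_t\|^2$ with $c=1-L_F/\rho>0$. As $G_t$ is $\mathcal F_t$-measurable,

$$\mathbb E\langle G_t,g_t\rangle=\mathbb E\langle G_t,\nabla F(x_t)+b_t\rangle\ge\frac c2\,\mathbb E\|G_t\|^2-\frac1{2c}\,\mathbb E\|b_t\|^2.$$

Insert this in the expectation of (10), sum over $t$, and use (9):

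$$\frac c{2T}\sum_{t=1}^T\mathbb E\|G_t\|^2\le\frac{\max_{\mathcal X}F-\min_{\mathcal X}F}{T\eta_x}+CR_1\eta_x+\frac{CR_1}{\sqrt K}.$$

Since $\eta_x=\Theta(1/\sqrt T)$, the theorem follows. □

## C UNBIASED AGGREGATION CANNOT BE DROPPED

Equal inclusion probabilities alone do not make the weights $a_i=N\mathbf 1\{i\in A\}/|A|$ unbiased. Let $N=3$, and let $A$ be $\{1\}$ or $\{2,3\}$ with probability $1/2$ each. Then $p=1/2$, but the means $q_i=\mathbb Ea_i$ are $3/2,\ 3/4,\ 3/4$.

Take $d=1$, exact local derivatives, $\Gamma=3$, and

$$f_0=\tfrac12(w-\tfrac13)^2,\qquad f_1=\tfrac12(w-1)^2,\qquad f_2=f_3=\tfrac12w^2.$$

With $z=x^{(1)}$, we have $F=\frac12(z-\frac13)^2$ on $\mathcal X$ and $D_\lambda=2/3$. Every hypothesis of Theorem 2 other than $\mathbb Ea_i=1$ holds, and $\bar\nabla_\rho F$ vanishes only where $z=1/3$.

The same run is an unbiased run, with weights $a_i/q_i$, for the client losses $q_if_i$. For those losses the lower-level solution is $2z/(1+z)$, so the stationary points are exactly those with $z=1/5$. Their multiplier is

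$$\frac{4(1-5z)}{9(1+z)^2}\in\Big[-\frac49,\frac49\Big]\subset\Lambda,$$

and their threshold on $\Gamma$ is $2$. Theorem 2 therefore applies to them.

The stationarity measures are continuous and $\mathcal X$ is compact. So, for $t$ uniform in $\{1,\dots,T\}$, the coordinate $x_t^{(1)}$ tends to $1/5$ in probability as $T,K\to\infty$. Consequently $\frac1T\sum_t\mathbb E\|\bar\nabla_\rho F(x_t)\|^2$ does not tend to zero.
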